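# A Short Proof of Second-Order Convergence for Subtangent-Based Relaxations of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Song, and Khan showed that convex relaxations of a smooth nonlinear program (NLP), and the linear programs built from their central subtangents, approximate the optimal value on a box to second order in its width. They assume that the underlying function relaxations have second-order pointwise convergence, and that three regularity conditions hold at every minimizer on every feasible box. This article gives a short, self-contained proof with explicit constants. Of the three conditions, only linear independence of the active gradients is needed. The proof also shows that this condition, when imposed on every feasible box, prevents any constraint other than a bound from being active at a minimizer. A constant-rank condition that permits active constraints is shown to give the same convergence order.

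**Keywords:** deterministic global optimization; convex relaxations; subtangents; convergence order; Lagrange multipliers

## 1. Introduction

Nonconvex process models are often optimized globally by branch-and-bound, which computes a lower bound on each box of a partition by solving a relaxed problem. If these bounds improve too slowly as the boxes shrink, many boxes accumulate near a minimizer [1–3]. Second-order pointwise convergence [4] is a standard property used to limit this clustering. Since linear programs (LPs) are cheap to solve, it matters whether this order survives when convex relaxations are replaced by their subtangents.

Cao, Song, and Khan [5] gave sufficient conditions for this. Their main result [5, Theorem 3] concerns the optimal values of relaxed NLPs and of the associated LPs. Its proof combines Khan's theorem on subtangents [6], two auxiliary NLPs, and a perturbation theorem of Shapiro [7].

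This article proves that result from Taylor's inequality in three steps.

1. Reflecting a point through the linearization point bounds the error of a subtangent (Theorem 1). This proves Theorems 1 and 2 of [5].
2. On any box with a Karush–Kuhn–Tucker (KKT) point, expanding the Lagrangian bounds the error in the optimal value in terms of the multiplier (Theorem 2). This step adapts an idea of Kannan and Barton [8].
3. Under the hypothesis of [5], counting active gradients at a vertex shows that the multiplier is zero. This completes the proof (Theorem 3).

The proof does not need strict complementarity, second-order optimality conditions, or second derivatives. The third step also shows that the hypothesis of [5] is very restrictive, so a constant-rank alternative is provided (Theorem 4). That supplement is not used in the main proof.

Section 2 fixes the setting, and Section 3 contains the proofs. Section 4 relates them to earlier work. Section 5 gives examples, one of which shows that the three regularity conditions do not suffice when imposed only on a subfamily of boxes.

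## 2. Background

Vectors are boldfaced, and inequalities between them are componentwise. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_j$ is the $j$th coordinate vector.

### 2.1. Convergence of Convex Relaxations

A *box* is a product of compact intervals, and its width $\operatorname{wid}W$ is its longest side length. Let $\mathbb IQ$ denote the collection of boxes contained in a set $Q$. Sides of length zero may be either admitted or excluded throughout; the proofs hold under both conventions.

**Assumption 1.** *The set $Z\subset\mathbb R^n$ is open, $Q\subset Z$ is nonempty and compact, and $f,g_1,\dots,g_m:Z\to\mathbb R$ have locally Lipschitz gradients. There is $\tau>0$ such that, for each $h\in\{f,g_1,\dots,g_m\}$ and each $W\in\mathbb IQ$, a given convex function $\underline h_W:W\to\mathbb R$ satisfies*

$$0\le h-\underline h_W\le\tau(\operatorname{wid}W)^2\quad\text{on }W. \tag{1}$$

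Property (1) is *second-order pointwise convergence* [4].

Since $Q$ is compact, the gradients have a common Lipschitz constant $L$ on $Q$. Set $\kappa:=nL/2$. Integrating along a segment gives Taylor's inequality: for each such $h$ and all $\mathbf y,\mathbf z\in W\in\mathbb IQ$,

$$\big|h(\mathbf z)-h(\mathbf y)-\langle\nabla h(\mathbf y),\mathbf z-\mathbf y\rangle\big|\le\tfrac L2\|\mathbf z-\mathbf y\|^2\le\kappa(\operatorname{wid}W)^2. \tag{2}$$

### 2.2. Subtangents

A *subtangent* of $\underline h_W$ at $\boldsymbol\zeta\in W$ is an affine function $\ell$ with $\ell\le\underline h_W$ on $W$ and $\ell(\boldsymbol\zeta)=\underline h_W(\boldsymbol\zeta)$. Fix $\alpha\in[0,1)$, and let $\mathbf s_\alpha(W)$ be the box obtained by scaling $W$ by the factor $\alpha$ about its midpoint.

**Definition 1** (after [5]). *For each $h$ and $W$, choose a collection of subtangents of $\underline h_W$, at least one of which is taken at a point of $\mathbf s_\alpha(W)$. Their pointwise supremum is the* subgradient-cutting mapping $\underline h_{\mathrm{cut},W}$.

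## 3. Convergence Results

### 3.1. Relaxations of Functions

**Theorem 1.** *Suppose that Assumption 1 holds, and set $\tau_\alpha:=2(\tau+\kappa)/(1-\alpha)$. For each $h\in\{f,g_1,\dots,g_m\}$ and each $W\in\mathbb IQ$,*

$$0\le h-\underline h_{\mathrm{cut},W}\le\tau_\alpha(\operatorname{wid}W)^2\quad\text{on }W.$$

**Proof.** Write $w:=\operatorname{wid}W$. Let $\ell$ be a chosen subtangent at $\boldsymbol\zeta\in\mathbf s_\alpha(W)$. Since $\ell\le\underline h_{\mathrm{cut},W}\le h$, it suffices to bound $r:=h-\ell$ from above. This function is nonnegative on $W$ and has $r(\boldsymbol\zeta)\le\tau w^2$. It also satisfies (2), because $\ell$ is affine.

Given $\mathbf z\in W$, set

$$\rho:=\frac{1-\alpha}{1+\alpha},\qquad \mathbf z':=\boldsymbol\zeta-\rho(\mathbf z-\boldsymbol\zeta).$$

If the $j$th side of $W$ has length $w_j$, then $\zeta_j$ is at distance between $(1-\alpha)w_j/2$ and $(1+\alpha)w_j/2$ from each endpoint. Hence $\mathbf z'\in W$. When $r(\mathbf z)$ and $r(\mathbf z')$ are expanded about $\boldsymbol\zeta$ using (2), the gradient terms cancel in the sum below:

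$$\rho\,r(\mathbf z)\le\rho\,r(\mathbf z)+r(\mathbf z')\le(1+\rho)\big(r(\boldsymbol\zeta)+\kappa w^2\big)\le(1+\rho)(\tau+\kappa)w^2.$$

Divide by $\rho$, and note that $(1+\rho)/\rho=2/(1-\alpha)$. $\square$

### 3.2. Relaxations of Constrained Optimization Problems

Let $F$ be the collection of boxes $W\in\mathbb IQ$ that contain a point with $\mathbf g\le\mathbf 0$. For $W\in F$, consider the NLP

$$v(W):=\min\{f(\mathbf z):\mathbf z\in W,\ \mathbf g(\mathbf z)\le\mathbf 0\}, \tag{3}$$

whose minimum exists by compactness. Its two relaxations are

$$\underline v(W):=\inf\{\underline f_W(\mathbf z):\mathbf z\in W,\ \underline{\mathbf g}_W(\mathbf z)\le\mathbf 0\},$$

$$\underline v_{\mathrm{cut}}(W):=\inf\{\underline f_{\mathrm{cut},W}(\mathbf z):\mathbf z\in W,\ \underline{\mathbf g}_{\mathrm{cut},W}(\mathbf z)\le\mathbf 0\}.$$

The first is the convex NLP (3) of [5]. When finitely many subtangents are used, the second is the optimal value of the LP (4) of [5].

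Call $(\mathbf y,\boldsymbol\mu)$ a *KKT pair on $W$* if $\mathbf y$ is feasible in (3), $\boldsymbol\mu\ge\mathbf 0$, and the Lagrangian $\Lambda:=f+\langle\boldsymbol\mu,\mathbf g\rangle$ satisfies

$$\Lambda(\mathbf y)=f(\mathbf y),\qquad\langle\nabla\Lambda(\mathbf y),\mathbf z-\mathbf y\rangle\ge0\quad\forall\mathbf z\in W. \tag{4}$$

These are the usual KKT conditions, with the multipliers of the bounds eliminated.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $(\mathbf y,\boldsymbol\mu)$ be a KKT pair on $W\in F$. With $K:=1+\sum_i\mu_i$,*

$$0\le v(W)-\underline v(W)\le K(\tau+\kappa)(\operatorname{wid}W)^2,$$

$$0\le v(W)-\underline v_{\mathrm{cut}}(W)\le K(\tau_\alpha+\kappa)(\operatorname{wid}W)^2.$$

**Proof.** Write $w:=\operatorname{wid}W$, and let $\hat f,\hat{\mathbf g}$ be the functions defining either relaxation. They underestimate $f,\mathbf g$, which gives the left inequalities. Their errors are at most $cw^2$, where $c=\tau$ by (1) or $c=\tau_\alpha$ by Theorem 1. For any $\mathbf z\in W$ with $\hat{\mathbf g}(\mathbf z)\le\mathbf 0$,

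$$
\begin{aligned}
\hat f(\mathbf z)&\ge\hat f(\mathbf z)+\langle\boldsymbol\mu,\hat{\mathbf g}(\mathbf z)\rangle\\
&\ge\Lambda(\mathbf z)-Kcw^2\\
&\ge\Lambda(\mathbf y)+\langle\nabla\Lambda(\mathbf y),\mathbf z-\mathbf y\rangle-K(c+\kappa)w^2&&\text{by (2)}\\
&\ge f(\mathbf y)-K(c+\kappa)w^2&&\text{by (4).}
\end{aligned}
$$

Since $f(\mathbf y)\ge v(W)$, taking the infimum over $\mathbf z$ completes the proof. $\square$

The next assumption is the linear-independence constraint qualification (LICQ) from [5, Assumption 4]. As there, the bounds defining $W$ count as inequality constraints.

**Assumption 2.** *For each $W\in F$ and each minimizer $\mathbf y$ of (3), the gradients of the constraints active at $\mathbf y$, including the active bounds, are linearly independent.*

Assumption 4 of [5] implies Assumptions 1 and 2. It further requires twice-continuous differentiability, Lipschitz relaxations, strict complementarity, and a second-order condition. The following theorem therefore contains [5, Theorem 3].

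**Theorem 3.** *If Assumptions 1 and 2 hold, then for every $W\in F$,*

$$0\le v(W)-\underline v(W)\le(\tau+\kappa)(\operatorname{wid}W)^2,$$

$$0\le v(W)-\underline v_{\mathrm{cut}}(W)\le(\tau_\alpha+\kappa)(\operatorname{wid}W)^2.$$

**Proof.** Let $\mathbf y$ minimize (3) on $W$. For each $j$, split the $j$th side of $W$ at $y_j$ and keep a longest piece. This gives a box $W'\in F$, contained in $W$, that has $\mathbf y$ as a vertex.

The point $\mathbf y$ also minimizes (3) on $W'$, and the gradients of the bounds of $W'$ active at $\mathbf y$ already span $\mathbb R^n$. By Assumption 2 applied to $W'$, no $g_i$ is active at $\mathbf y$. Hence $\mathbf y$ is a local minimizer of $f$ on $W$, so $\langle\nabla f(\mathbf y),\mathbf z-\mathbf y\rangle\ge0$ for all $\mathbf z\in W$. Thus $(\mathbf y,\mathbf 0)$ is a KKT pair on $W$, and Theorem 2 applies with $K=1$. $\square$

### 3.3. Allowing Active Constraints

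The proof of Theorem 3 shows that Assumption 2, and hence Assumption 4 of [5], forces $\mathbf g(\mathbf y)<\mathbf 0$ at every minimizer. Moreover, if sides of length zero are admitted and $F$ is nonempty, neither assumption can hold, since a feasible point is then a box with $2n$ active bounds.

Theorem 2 has no such limitation. It gives second-order convergence on any family of boxes that have KKT pairs with uniformly bounded multipliers. The following condition supplies such pairs on all of $F$.

**Assumption 3.** *For each $\mathbf x\in Q$ with $\mathbf g(\mathbf x)\le\mathbf 0$, each $I\subset\{i:g_i(\mathbf x)=0\}$, and each $J\subset\{1,\dots,n\}$, the matrix $A_{I,J}(\mathbf z)$ with columns $\nabla g_i(\mathbf z)$, $i\in I$, and $\mathbf e_j$, $j\in J$, has constant rank for $\mathbf z$ near $\mathbf x$.*

This holds, for example, whenever $\mathbf g$ is affine, even if it contains equality constraints written as pairs of inequalities.

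The proof below uses a theorem of Janin [9]. It states that a local minimizer of a continuously differentiable NLP satisfies the KKT conditions if every subfamily of the gradients of the constraints active there has constant rank near that minimizer.

**Theorem 4.** *If Assumptions 1 and 3 hold, then the inequalities of Theorem 2 hold for all $W\in F$ with a single constant $K$.*

**Proof.** For index sets $I,J$ that are not both empty, let $S_{I,J}$ be the set of feasible $\mathbf x\in Q$ at which $g_i(\mathbf x)=0$ for all $i\in I$ and $A_{I,J}(\mathbf x)$ has independent columns. Applying Assumption 3 at a limit point shows that $S_{I,J}$ is closed, and hence compact. There are finitely many pairs $(I,J)$. So some $\sigma>0$ bounds the least singular value of $A_{I,J}$ from below on $S_{I,J}$, for all of them.

Let $\mathbf y$ minimize (3) on $W\in F$. The bounds have gradients $\pm\mathbf e_j$, so Janin's theorem applies. It expresses $-\nabla f(\mathbf y)$ as a nonnegative combination of active gradients, which may be taken linearly independent by Carathéodory's theorem for cones.

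If this combination is nonempty, then up to signs these gradients are the columns of some $A_{I,J}(\mathbf y)$ with $\mathbf y\in S_{I,J}$. In every case, we obtain a KKT pair on $W$ with $\|\boldsymbol\mu\|\le\|\nabla f(\mathbf y)\|/\sigma$. Theorem 2 now gives the claim with $K:=1+\sqrt m\,\max_Q\|\nabla f\|/\sigma$. $\square$

## 4. Comparison with Established Results

The convergence asserted in Theorem 1 is due to Khan [6] for one subtangent, as quoted in [5], and to [5] for several. No priority is claimed for the reflection argument, and it has not been compared with the proof in [6]. It is the familiar device for controlling the slope of a nonnegative smooth function, as in Glaeser's inequality [10]. Song et al. [11] use points placed symmetrically about a midpoint to construct related affine relaxations.

The closest precedent for Theorem 2 is the work of Kannan and Barton [8]. They established second-order convergence of relaxation-based lower bounds at a KKT point, and the use of the Lagrangian here follows their idea. Their result concerns boxes containing a fixed KKT point. Theorem 2 instead uses a KKT pair of the subproblem on each box and records the dependence on its multiplier. This allows all feasible boxes to be treated together. Boundedness of multipliers under constant-rank conditions, which underlies Theorem 4, is also established theory [9,12].

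The proof in [5] estimates how far minimizers move when the constraints are perturbed, which is why it invokes [7]. Theorem 2 compares objective values directly, so no such estimate is needed. The vertex argument then makes the constant independent of $W$. In [5], that independence is attributed to the compactness of $Q$. Example 1 shows that compactness and the regularity conditions on individual boxes are not enough, so it matters that the hypothesis covers all of $F$.

## 5. Examples

**Example 1.** Let $Q:=[-1,1]^2$, $f(\mathbf z):=z_1$, and $g(\mathbf z):=z_1^2-z_2$. As in [5, Example 1], take $\underline f_W:=f$ and $\underline g_W:=g-(\operatorname{wid}W)^2$, so that Assumption 1 holds. For $\epsilon\in(0,1]$, consider the square of width $\epsilon$

$$W_\epsilon:=[-\epsilon,0]\times[\epsilon^2/4-\epsilon,\ \epsilon^2/4].$$

The unique minimizer on $W_\epsilon$ is $(-\epsilon/2,\epsilon^2/4)$. The active constraints are $g$ and the upper bound on $z_2$, with gradients $(-\epsilon,-1)$ and $(0,1)$. Both multipliers equal $1/\epsilon$. Thus LICQ and strict complementarity hold. The second-order condition of [5] holds as well, since only the zero vector is orthogonal to both gradients.

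However, $(-\epsilon,0)$ is feasible in both relaxations, so

$$v(W_\epsilon)-\underline v(W_\epsilon)=v(W_\epsilon)-\underline v_{\mathrm{cut}}(W_\epsilon)=\frac{\epsilon}{2}=\frac{\mu}{2}(\operatorname{wid}W_\epsilon)^2,\qquad\mu=\frac1\epsilon.$$

Convergence on this family is only first-order. The example also shows that the linear dependence on the multiplier in Theorem 2 cannot be improved in general.

**Example 2.** Let $Q:=[\tfrac12,2]^2$, $f(\mathbf z):=z_1+z_2$, and $g(\mathbf z):=1-z_1z_2$, with any relaxations satisfying (1). The constraint is active at the minimizer $(1,1)$ on $Q$, so Assumption 2 fails. Neither partial derivative of $g$ vanishes on $Q$, so Assumption 3 holds. By Theorem 4, both relaxations converge at second order over all feasible boxes.

## 6. Conclusions and Future Work

The main theorem of [5] follows from Taylor's inequality, a reflection, and a count of active gradients, under a subset of its original hypotheses. The underlying estimate holds on any box with a KKT pair and depends on the regularity of the constraints only through the multiplier. Under Assumption 3, it also covers active constraints uniformly over all feasible boxes. It remains to characterize the constraint systems for which such uniform convergence holds.
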